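# On the effective dimension of neural net estimators in nonlinear index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of a conditional log-hazard function $h+g\circ\Phi$ by complexity regularized neural nets with one hidden layer. Here $h$ is smooth, $\Phi$ is a smooth submersion from $d$ to $r<d$ variables, and $g$ has smoothness $p$. We use uniformly bounded nets with a smooth sigmoid and a coefficient bound between $n^d$ and $\exp(n^{o(1)})$. Under standard assumptions on covariates and censoring, and a regularity condition on $\Phi$ which holds generically, the maximal MISE is $n^{-2p/(2p+D)+o(1)}$. The number $D$ is the dimension of the family of hyperplanes tangent to the level sets of $\Phi$. For $r=1$ it is one plus the largest number of nonzero principal curvatures. Generically $D=d$, so the index structure does not improve the exponent, whereas a second hidden layer replaces $D$ by $r$. The underlying lower bound for approximation holds for every bounded monotone activation under the coefficient bound, and for piecewise polynomial activations with unrestricted weights. For arbitrary activations and weights it holds with $D-1$ in place of $D$.

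**Keywords:** neural net estimators, hazard function, accelerated failure time model, complexity regularization, depth separation

## 1 Introduction

Döhler and Rüschendorf (2001), cited below as DR, studied maximum likelihood estimation of a conditional log-hazard function over nets with one hidden layer. Their complexity regularized estimator adapts to unknown smoothness. Their benchmark is the rate $n^{-2p/(2p+d)}$, which Kooperberg, Stone, and Truong (1995) had obtained with splines. A main reason to prefer nets to splines is the hope that they also adapt to low-dimensional structure. Survival analysis supplies such structure. In the accelerated failure time model the log-hazard is $m(x)+g(te^{m(x)})$, and for smooth $m$ its only rough component is univariate.

One hidden layer is known to adapt to a linear index (Bach (2017)). Deeper nets adapt to nonlinear compositions; see Bauer and Kohler (2019), Schmidt-Hieber (2020), and Nagler and Langer (2026). Less is known about one hidden layer on such compositions. The comparison in Mhaskar and Poggio (2016), and the optimal approximation orders in Mao, Siegel, and Xu (2024) and Fu and Wang (2026), refer to shallow nets on full smoothness classes. The separations of Eldan and Shamir (2016) and Venturi et al. (2022) concern growing dimension. In fixed dimension, Konovalov, Leviatan, and Maiorov (2008) and Chui, Lin, and Zhou (2019) give lower bounds of the type $K^{-p/(d-1)}$ for approximation of radial functions by $K$ units. An argument valid for arbitrary ridge functions cannot go beyond $d-1$ (Maiorov (1999)).

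In this paper we determine the exact exponent for regular smooth indices, both for approximation and for the estimator. The lower bound rests on the following observation. The function $g$ contains little information, but a curved index displays this information in many directions. A unit serves only its own direction, so the net has to encode the information again in each of them.

We use the censoring model of DR. Let $T$ be a survival time, $T_c\in[0,1]$ a censoring time, and $X\in[0,1]^k$ a vector of covariates, with $T$ and $T_c$ conditionally independent given $X$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge T_c$ and $\Delta=1_{(T\le T_c)}$. The law of $(X,T_c)$ is fixed. We assume that $X$ has a density bounded away from $0$ and $\infty$, and that $P(T_c=1\mid X)$ is bounded away from $0$. Put $d=k+1\ge2$ and $z=(t,x)\in\mathcal Z=[0,1]^d$. The true conditional log-hazard on $\mathcal Z$ is $\alpha_0$, and the log-likelihood is

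$$L_n(\alpha)=\sum_{i=1}^n\Big(\Delta_i\,\alpha(Y_i,X_i)-\int_0^{Y_i}e^{\alpha(t,X_i)}dt\Big).\tag{1.1}$$

Errors are measured in the Lebesgue norms on $\mathcal Z$.

Let $U$ be an open neighbourhood of $\mathcal Z$. Let $h:U\to\mathbb R$ and $\Phi:U\to\mathbb R^r$ be $C^\infty$, where $1\le r<d$ and $\Phi'$ has rank $r$ everywhere. For $p,L>0$ the *index model* is

$$\mathcal H=\{h+g\circ\Phi:\ \|g\|_{C^p(\mathbb R^r)}\le L\},\tag{1.2}$$

where $C^p$ is the Hölder space. For $(z,\eta)\in U\times S^{r-1}$ put

$$\omega_\Phi(z,\eta)=\frac{\Phi'(z)^T\eta}{|\Phi'(z)^T\eta|},\qquad \Gamma(z,\eta)=(\omega_\Phi,\ \omega_\Phi\cdot z)\in S^{d-1}\times\mathbb R .$$

Thus $\Gamma$ parametrizes the hyperplanes tangent to the level sets of $\Phi$. Define

$$D=\max\operatorname{rank}\Gamma',\qquad D_0=\max\operatorname{rank}\omega_\Phi',\tag{1.3}$$

with maxima over $\mathcal Z\times S^{r-1}$. Clearly $D-1\le D_0\le D$.

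These ranks are easy to compute. Let $H$ be the Hessian of $\eta\cdot\Phi$ at $z$, and let $\xi=\Phi'(z)^T\eta$. If $\eta$ varies in $\mathbb R^r\setminus\{0\}$, the differential of $(z,\eta)\mapsto(\xi,\xi\cdot z)$ has the same rank as $(v,\dot\eta)\mapsto(Hv+\Phi'^T\dot\eta,\ \xi\cdot v)$. Removing the radial direction gives

$$\operatorname{rank}\Gamma'=r+\operatorname{rank}H|_{\ker\Phi'\times\xi^\perp},\qquad \operatorname{rank}\omega_\Phi'=r-1+\operatorname{rank}H|_{\ker\Phi'\times\mathbb R^d}.\tag{1.4}$$

Hence $r\le D\le d$. For $r=1$, the number $D-1$ is the largest number of nonzero principal curvatures of a level set.

We call $\Phi$ *regular* if each point of $\mathcal Z\times S^{r-1}$ has a neighbourhood in $U\times S^{r-1}$ which $\Gamma$ maps into a smooth embedded submanifold of dimension $D$. This holds in the generic case $D=d$. It also holds if $\Gamma$ has constant rank, or if $\Phi$ depends on only $D$ linear combinations of the variables. Regularity is needed only for the upper bounds.

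For a nondecreasing activation $\sigma:\mathbb R\to[0,1]$ let

$$\mathcal F(\beta,K)=\Big\{\sum_{j=1}^Kc_j\sigma(a_j\cdot z+b_j):\ a_j\in\mathbb R^d,\ b_j\in\mathbb R,\ \sum_j|c_j|\le\beta\Big\}.\tag{1.5}$$

We call $\sigma$ a *smooth sigmoid* if it has limits $0$ and $1$ and $\sigma'$ is a Schwartz function. The standard sigmoid $1/(1+e^{-s})$ is an example.

Our main result, Theorem 4.1, concerns the complexity regularized ML-estimator $\alpha_n^*$ over uniformly bounded nets in (1.5). For a smooth sigmoid, a regular index, $n^d\le\beta_n\le\exp(n^{o(1)})$, and a suitable penalty which does not depend on the model,

$$\sup_{\alpha_0\in\mathcal H}E\|\alpha_n^*-\alpha_0\|_2^2=n^{-\frac{2p}{2p+D}+o(1)}.\tag{1.6}$$

Sections 2 and 3 contain the upper and lower bounds for approximation. Section 4 treats the estimator, failure time models, and two hidden layers. Section 5 treats unrestricted weights.

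Constants $c,C>0$ may change from line to line. They do not depend on $n,N,K,\beta$ or $g$. We write $O(N^{-\infty})$ for a term that is $O(N^{-J})$ for every $J$, and $\hat u(\xi)=\int u(z)e^{-i\xi\cdot z}dz$.

## 2 Approximation rates for the sigmoid neural net

We represent the target through its Radon transform $RF(\omega,b)=\int_{\omega\cdot z=b}F$. Such representations are familiar from ridgelet analysis (Candès (2002, 2003)); for sigmoids see also Fu and Wang (2026). The point here is that only hyperplanes very close to the tangent ones are needed.

**Theorem 2.1 (sigmoid neural net approximation)**
*Let $\sigma$ be a smooth sigmoid, $\varepsilon>0$, and $N\ge2$.*

*(a) For every $h\in C^\infty(U)$ and every $J$ there is a net $f$ with at most $CN^\varepsilon$ units and $\|h-f\|_\infty\le CN^{-J}$.*

*(b) If $\Phi$ is regular, then for every $\alpha\in\mathcal H$ there is a net $f$ with at most $CN^{D+\varepsilon}$ units and $\|\alpha-f\|_\infty\le CN^{-p}$.*

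*In both cases $\sum|c_j|$ and all $|a_j|,|b_j|$ are at most $CN^d$.*

The following lemma uses the iterated integration by parts known from the theory of conormal distributions.

**Lemma 2.2** *Let $\Phi$ be regular. There are $\chi\in C_c^\infty(U)$ with $\chi=1$ on $\mathcal Z$ and a compact set $\mathcal V\subset S^{d-1}\times\mathbb R$ with the following properties. For $0<\delta\le1$ the set $\mathcal V$ is covered by $C\delta^{-D}$ balls of radius $\delta$, and for all $J$ and $\eta\in\mathbb R^r$,*

$$|R(\chi e^{i\eta\cdot\Phi})(\omega,b)|\le C_J\big(1+|\eta|\operatorname{dist}((\omega,b),\mathcal V)\big)^{-J}.\tag{2.1}$$

**Proof:** By compactness we can choose $\chi$ so that the regularity condition holds at all points of $\operatorname{supp}\chi\times S^{r-1}$. Write $\eta=\lambda\vartheta$ with $|\vartheta|=1$. After a finite partition of unity it suffices to estimate

$$I=\int_{\omega\cdot z=b}a(z,\vartheta,\omega)\,e^{i\lambda\vartheta\cdot\Phi(z)},$$

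where $a$ is smooth and supported near a given point $(z,\vartheta,\omega)$. Always $|I|\le C$.

Let $v(z,\vartheta,\omega)$ be the projection of $\Phi'(z)^T\vartheta$ onto $\omega^\perp$. Suppose that near the given point

$$q(\omega,\omega\cdot z)=E(z,\vartheta,\omega)\cdot v\tag{2.2}$$

for a smooth function $q$ and a smooth vector field $E$. We may take $E\perp\omega$. Then $E\cdot\nabla_z e^{i\lambda\vartheta\cdot\Phi}=i\lambda q\,e^{i\lambda\vartheta\cdot\Phi}$. The field $E$ is tangent to the hyperplane of integration, and $q$ is constant on it. Hence $J$ integrations by parts give

$$|\lambda q(\omega,b)|^J|I|\le C_J.\tag{2.3}$$

If $v\ne0$ at the given point, take $q=1$ and $E=v/|v|^2$. This suffices, because $I=0$ for large $|b|$.

If $v=0$ there, then for one choice of sign $\omega_*=\omega_\Phi(z,\pm\vartheta)$ equals $\omega$ at that point. Locally $\Gamma(z,\pm\vartheta)$ lies in a $D$-dimensional submanifold with defining functions $q_1,\dots,q_{d-D}$. Include in $\mathcal V$ a compact neighbourhood, within this submanifold, of the image point. If the support of $a$ is small, then $\operatorname{dist}((\omega,b),\mathcal V)\le C\sum_i|q_i(\omega,b)|$ whenever $I\ne0$.

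It remains to verify (2.2) for each $q_i$. The function $q_i(\omega,\omega\cdot z)$ vanishes for $\omega=\omega_*$. By Taylor's formula it is therefore the scalar product of a smooth field with $\omega_*-\omega$. The vector $v_0=\omega_*-(\omega\cdot\omega_*)\omega$ is a smooth multiple of $v$, and

$$\omega_*-\omega=v_0-\frac{v_0\cdot v_0}{1+\omega\cdot\omega_*}\,\omega .$$

This gives (2.2), and (2.1) follows from (2.3). □

**Proof of Theorem 2.1:** We may assume $\varepsilon\le1/2$. It suffices to obtain the numbers of units with $C_d\varepsilon$ in place of $\varepsilon$.

*Integral representation.* Since $\widehat{\sigma'}(0)=1$, the function $\widehat{\sigma'}$ has no zero on some interval around $0$. Let $W$ be a real, even, smooth function, compactly supported in this interval and constant near $0$. Define $\kappa$ by

$$\hat\kappa(\tau)=|\tau|^{d-1}W(\tau)/\widehat{\sigma'}(\tau).$$

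The function $\kappa$ is real and tends to $0$ at infinity. The Fourier transform of $\kappa'$ has two integrable weak derivatives, so $\kappa'\in L^1$. If $W=0$ near $0$, then $\kappa'$ is a Schwartz function. Integration by parts gives $\kappa'*\sigma=\kappa*\sigma'$.

For $F\in C_c^\infty(\mathbb R^d)$ and $\lambda\ge1$ define $F_\lambda$ by $\widehat{F_\lambda}(\xi)=W(|\xi|/\lambda)\hat F(\xi)$. Fourier inversion in polar coordinates yields

$$F_\lambda(z)=c_d\lambda^d\int_{S^{d-1}}\iint RF(\omega,s)\,\kappa'(y)\,\sigma\big(\lambda(\omega\cdot z-s)-y\big)\,dy\,ds\,d\omega.\tag{2.4}$$

With $b=s+y/\lambda$ this reads $F_\lambda(z)=\int\sigma(\lambda(\omega\cdot z-b))\,d\mu(\omega,b)$. The total variation of $\mu$ satisfies $\|\mu\|\le C\lambda^d\|F\|_{L^1(\mathbb R^d)}$.

*Discretization.* On a cube of side $\lambda^{-1-\varepsilon}$ in $\mathbb R^{d+1}$, interpolate $(\omega,b)\mapsto\sigma(\lambda(\omega\cdot z-b))$ by a polynomial on an equidistant tensor grid of $J^{d+1}$ points. The error is at most $C_J\lambda^{-\varepsilon J}$, uniformly in $z\in\mathcal Z$. As a function of $z$, the interpolant is a combination of the units at the grid points, with bounded coefficients. Thus the part of the integral carried by $Q$ such cubes can be replaced by a net with $J^{d+1}Q$ units, coefficient sum at most $C_J\|\mu\|$, and error at most $C_J\lambda^{-\varepsilon J}\|\mu\|$.

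*Low frequencies.* Let $F$ be supported in a fixed ball, with derivatives of order $j$ bounded by $C_jN^{\varepsilon j}$ for all $j\geq0$. Take $\lambda=N^{2\varepsilon}$ and $W=1$ near $0$. Then $\|F-F_\lambda\|_\infty=O(N^{-\infty})$. Units with $|b|\ge\sqrt d+1$ are constant on $\mathcal Z$ up to $O(N^{-\infty})$, and we replace all of them by one constant unit. The remaining parameters lie in $C\lambda^{(1+\varepsilon)(d+1)}$ cubes. So $CN^{C_d\varepsilon}$ units approximate $F$ to any prescribed polynomial accuracy. Applied to $h$ times a cutoff, this proves (a).

*High frequencies.* Take $\chi$ from Lemma 2.2. Multiplying $g$ by a fixed cutoff equal to $1$ on $\Phi(\operatorname{supp}\chi)$, we may assume $|\hat g|\le C$. Let $g_j$ be the smooth Littlewood–Paley partial sum of $g$ up to frequency $2^j$. Then $\|g-g_j\|_\infty\le C2^{-jp}$. Choose $2^{j_0}\asymp N^\varepsilon$ and $2^{j_1}\asymp N$. The preceding step applies to $\chi\,(h+g_{j_0}\circ\Phi)$. It remains to treat

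$$F=\chi\,(g_j-g_{j-1})\circ\Phi,\qquad j_0<j\le j_1 .$$

This is an integral, with bounded density, of the functions $\chi e^{i\eta\cdot\Phi}$ over $|\eta|\asymp2^j$. Since $|\Phi'^T\eta|\asymp|\eta|$, integration by parts gives $|\hat F(\xi)|\le C_J(2^j+|\xi|)^{-J}$ outside a shell $c2^j\le|\xi|\le C2^j$. Choose $\lambda=C'2^j$ and a fixed $W$ vanishing near $0$ such that $W(|\xi|/\lambda)=1$ on the shell. Then $\|F-F_\lambda\|_\infty=O(\lambda^{-\infty})$.

By Lemma 2.2 and the decay of $\kappa'$, we may restrict (2.4) to

$$|y|\le\lambda^\varepsilon,\qquad \operatorname{dist}((\omega,s),\mathcal V)\le\lambda^{\varepsilon-1},$$

with error $O(\lambda^{-\infty})$. The remaining $(\omega,b)$ lie within $2\lambda^{\varepsilon-1}$ of $\mathcal V$, and hence in $C\lambda^{D+2\varepsilon(d+1)}$ cubes of side $\lambda^{-1-\varepsilon}$. As $\lambda\ge cN^\varepsilon$, discretization with a large fixed $J$ gives error at most $CN^{-p-1}$. Summing over $j$ proves (b). The bounds on the weights follow from $\lambda\le CN$ and $\|\mu\|\le C\lambda^d$. □

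## 3 Lower bounds for general net sieves

As in section 4 of DR, we describe the units by covering numbers only. A ridge function with direction $\omega$ is a measurable function of $\omega\cdot z$. Let $\beta\ge1$, and let $\mathcal F_0$ be a class of ridge functions bounded by $1$ on $\mathcal Z$. Assume that

$$\mathcal F_0\text{ has a }\delta\text{-cover in }L^2(\mathcal Z)\text{ with at most }(\beta/\delta)^A\text{ elements},\qquad 0<\delta\le\tfrac12.\tag{3.1}$$

In this section $\mathcal F(\beta,K)$ denotes the sums $\sum_{j\le K}c_jf_j$ with $f_j\in\mathcal F_0$ and $\sum|c_j|\le\beta$. The following standard estimate shows that (1.5) is included for every nondecreasing activation.

**Lemma 3.1** *Let $\sigma:\mathbb R\to[0,1]$ be nondecreasing and $m\in\mathbb N$. The units $\sigma(a\cdot z+b)$ are covered by $C_dm^{(d+1)^2}$ brackets with values in $[0,1]$ and $L^1$-width at most $(d+2)/m$. In particular (3.1) holds with $A$ depending only on $d$.*

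**Proof:** Divide $\mathcal Z$ into $m^d$ equal cubes. The values of $\lfloor m\sigma(a\cdot z+b)\rfloor$ at the vertices are determined by the signs of at most $m(m+1)^d$ affine functions of $(a,b)\in\mathbb R^{d+1}$. This gives the stated number of patterns.

On each cube a unit takes its extreme values at two opposite vertices. So a pattern determines a bracket whose width on each cube is at most $2/m$ plus the oscillation of the unit. Along each of the at most $dm^{d-1}$ diagonals in the direction given by the signs of $a$, the oscillations sum to at most $1$. The $L^1$-width is therefore at most $(d+2)/m$. □

**Theorem 3.2 (lower bound for net sieves)**
*There are $c,C,N_0$, depending only on the model (1.2) and on $A$, with the following property. For $N\ge N_0$, $\beta\ge1$, and every $\mathcal F_0$ satisfying (3.1), there is $\alpha=h+g\circ\Phi\in\mathcal H$ with $\|g\|_\infty\le CN^{-p}$ and*

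$$\inf_{f\in\mathcal F(\beta,K)}\|\alpha-f\|_2\ge\frac{cN^{-p}}{\sqrt{\log N}}\qquad\text{for}\quad K\le\frac{cN^D}{\log^{2d-1}(\beta N)}.\tag{3.2}$$

Together with Theorem 2.1 this determines the approximation exponent. For a smooth sigmoid, a regular index, and $K^d\le\beta_K\le\exp(K^{o(1)})$,

$$\sup_{\alpha\in\mathcal H}\ \inf_{f\in\mathcal F(\beta_K,K)}\|\alpha-f\|_2=K^{-p/D+o(1)}.\tag{3.3}$$

The proof uses the fact that the spectrum of a windowed ridge function lies near a line, as in Eldan and Shamir (2016). Gevrey windows serve a related purpose in Wang (2026). Instead of counting the lines, we make a separate entropy estimate for each line and add the results. This resembles the method of Nechiporuk (1966) for Boolean formulas.

Choose $(z_0,\eta_0)$, with $z_0$ interior to $\mathcal Z$, at which both maxima in (1.3) are attained. Such a point exists: maximal rank is an open condition, and we maximize the rank of $\omega_\Phi'$ if $D_0=D$ and that of $\Gamma'$ otherwise. Rescale $\eta_0$ so that $\omega_0=\Phi'(z_0)^T\eta_0$ is a unit vector. For $2\pi$-periodic $g$ let $\|g\|_{\rm per}$ be the norm in $L^2([0,2\pi]^r)$.

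**Lemma 3.3** *There are $\rho\in(0,1/2)$ and a neighbourhood $V$ of $z_0$ such that the following holds for each real $\chi\in C_c^\infty(V)$. If $g$ is periodic, $u=\chi\,(g\circ\Phi)$, and $\omega$ is a unit vector with $|\omega-\omega_0|\le2\rho$, then for $\lambda\ge1$*

$$\int_\lambda^\infty|\hat u(\tau\omega)|^2d\tau\le C\lambda^{r-D}\|g\|_{\rm per}^2,\tag{3.4}$$

$$|\hat u(\lambda\omega)|^2\le C\lambda^{r-1-D_0}\|g\|_{\rm per}^2.\tag{3.5}$$

**Proof:** Put $q=D-r$, and let $H$ be the Hessian of $\eta_0\cdot\Phi$ at $z_0$. By (1.4) there are $e_1,\dots,e_q\in\ker\Phi'(z_0)$ such that $\omega_0,He_1,\dots,He_q$ are linearly independent. Choose local coordinates $z=Z(y,w)$, with $y\in\mathbb R^{d-q}$ and $w\in\mathbb R^q$, such that $\Phi$ consists of the first $r$ coordinates of $y$ and $\partial_{w_i}Z=e_i$ at $z_0$.

Put $\ell=\omega\cdot Z$. Differentiate the identity $\nabla(\eta_0\cdot\Phi)\cdot\partial_{w_i}Z=0$. For $\omega=\omega_0$ this shows that the gradient of $\partial_{w_i}\ell$ with respect to $z$ equals $-He_i$ at $z_0$. Hence $\ell$ and the components of $\nabla_w\ell$ have independent differentials there.

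Let $a=(\chi\circ Z)|\det Z'|$. For a bounded function $\varphi$, the Cauchy–Schwarz inequality in $y$ gives

$$\Big|\int u(z)\overline{\varphi(\omega\cdot z)}\,dz\Big|^2\le C\|g\|_{\rm per}^2\,I,\qquad I=\int\Big|\int a(y,w)\varphi(\ell(y,w))\,dw\Big|^2dy.\tag{3.6}$$

Expand the square with variables $w+\theta$ and $w$. Write $\ell(y,w+\theta)=s+\theta\cdot v$, where

$$s=\ell(y,w),\qquad v=\int_0^1\nabla_w\ell(y,w+t\theta)\,dt .$$

If $V$ and $\rho$ are small, then $(s,v)$ is part of a coordinate system for $(y,w)$ which depends smoothly on $\theta$ and $\omega$. Integrating out the other coordinates we obtain

$$I=\iiint\varphi(s+\theta\cdot v)\,\overline{\varphi(s)}\,B_\omega(s,v,\theta)\,ds\,dv\,d\theta,$$

with $B_\omega$ in a bounded subset of $C_c^\infty$.

Now let $\hat\varphi\in C_c^\infty((\lambda,\infty))$. By Fourier inversion $I$ is a quadratic form in $\hat\varphi$. Integration by parts in $s$ and $v$ bounds its kernel at $(\tau,\tau')$ by

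$$C\int(1+|\tau-\tau'|)^{-2}(1+\tau|\theta|)^{-q-1}d\theta\le C\lambda^{-q}(1+|\tau-\tau'|)^{-2}.$$

Schur's test gives $I\le C\lambda^{-q}\|\hat\varphi\|_2^2$. The integral on the left of (3.6) equals $(2\pi)^{-1}\int\hat u(\tau\omega)\overline{\hat\varphi(\tau)}\,d\tau$, so (3.4) follows by duality. For $q=0$ the variables $w,\theta,v$ are absent and the argument is unchanged.

For (3.5) take $q=D_0+1-r$, and use (1.4) to choose $e_i\in\ker\Phi'(z_0)$ with $He_1,\dots,He_q$ independent. Take $\varphi(s)=e^{i\lambda s}$. Then $s$ cancels from the integrand, and only $v$ has to be part of a coordinate system. We get $I=\iint e^{i\lambda\theta\cdot v}B_\omega(v,\theta)\,dv\,d\theta\le C\lambda^{-q}$. □

We next construct a random target. Let

$$\Lambda=\{\nu\in\mathbb Z^r:|\nu-N\eta_0|\le\rho'N\},\qquad\Omega=\{\xi\in\mathbb R^d:|\xi-N\omega_0|\le\rho N\}.$$

Choose $0<\rho'<|\eta_0|$ and shrink $V$ so that $\overline V$ is interior to $\mathcal Z$ and

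$$|\Phi'(z)^T\nu-N\omega_0|\le\rho N/2\qquad(z\in V,\ \nu\in\Lambda).\tag{3.7}$$

On $\Omega$ we have $N/2\le|\xi|\le2N$ and $\big|\xi/|\xi|-\omega_0\big|\le2\rho$.

Fix a nonzero $\chi\in C_c^\infty(V)$ with $0\le\chi\le1$ in the Gevrey class of order $2$. Thus its directional derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. With a standard normal vector $\zeta=(\zeta_\nu,\zeta_\nu')_{\nu\in\Lambda}$ put

$$G(y)=|\Lambda|^{-1/2}\sum_{\nu\in\Lambda}\big(\zeta_\nu\cos(\nu\cdot y)+\zeta_\nu'\sin(\nu\cdot y)\big),\qquad u=\chi\,(G\circ\Phi).$$

Then $EG(y)^2=1$ and

$$\|G\|_{\rm per}^2\le CN^{-r}|\zeta|^2.\tag{3.8}$$

**Lemma 3.4** *For large $N$, with probability at least $1/20$,*

$$\|u\|_2\ge c,\qquad\|G\|_\infty\le C\sqrt{\log N},\tag{3.9}$$

$$\int_{\mathbb R^d\setminus(\Omega\cup-\Omega)}|\hat u|^2=O(N^{-\infty}),\qquad\sup_\Omega|\hat u|^2\le CN^{-1-D_0}\log N.\tag{3.10}$$

**Proof:** We have $E\|u\|_2^2=\|\chi\|_2^2$ and $E\|u\|_2^4\le3\|\chi\|_2^4$. By the Paley–Zygmund inequality the first bound has probability at least $1/12$. The second has probability tending to one, by Bernstein's inequality for trigonometric polynomials and a union bound on a grid of mesh $c/N$.

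By (3.7), for $\xi\notin\Omega$ the phase $\nu\cdot\Phi(z)-\xi\cdot z$ has gradient of length at least $c(N+|\xi|)$ on $V$. Integration by parts, together with the bound on $G$, gives the third assertion.

By (3.5) and (3.8), $E|\hat u(\xi)|^2\le CN^{-1-D_0}$ on $\Omega$. A Gaussian union bound gives the last assertion on a grid in $\Omega$ of mesh $N^{-d}$, with probability tending to one. It extends to $\Omega$ because $|\nabla\hat u|\le C\|G\|_\infty$. □

For a realization satisfying (3.9) put

$$g=\varepsilon_NG,\qquad\varepsilon_N=c_0N^{-p}/\sqrt{\log N}.\tag{3.11}$$

For small $c_0$, Bernstein's inequality gives $\|g\|_{C^p}\le L$. Also $\|g\|_\infty\le CN^{-p}$.

**Proof of Theorem 3.2:** Put $\mathcal L=\log(\beta N)$.

*Decomposition into directions.* Let $S_l$ be the Voronoi cells of a maximal $1/N$-separated subset of $S^{d-1}$. There are at most $CN^{d-1}$ cells, each of measure at most $CN^{1-d}$. For $R\ge1$, a cap of radius $R/N$ meets at most $CR^{d-1}$ of them. Put

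$$\Omega_l=\{\xi\in\Omega:\xi/|\xi|\in S_l\},\qquad P_lf=\widehat{\chi f}\,\big|_{\Omega_l},\qquad u_l=P_l(G\circ\Phi).$$

We regard $L^2(\Omega_l)$ as a real Hilbert space. Polar coordinates, (3.4), and (3.8) give

$$\|u_l\|^2\le CN^{-D}|\zeta|^2.\tag{3.12}$$

*Entropy in one direction.* Let $\mathcal D$ be a $\delta$-cover as in (3.1), with $\delta=\beta^{-1}N^{-p-1}$. Then $\log|\mathcal D|\le C\mathcal L$. Let $\Pi$ be the orthogonal projection onto the span of $j$ elements of $P_l\mathcal D$. The linear map $\zeta\mapsto\Pi u_l$ has rank at most $j$, and its squared norm is at most $CN^{-D}$ by (3.12).

A chi-square variable with $j$ degrees of freedom exceeds $t$ with probability at most $2^{j/2}e^{-t/4}$. We take a union bound over all $l$, all $j\ge1$, and the at most $|\mathcal D|^j$ spans. With probability tending to one, uniformly in $\beta$ and $\mathcal F_0$, it gives

$$\|\Pi u_l\|^2\le Cj\mathcal LN^{-D}\qquad\text{for all such }l,\ j,\ \Pi.\tag{3.13}$$

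Fix a realization satisfying (3.9), (3.10), and (3.13). Define $g$ by (3.11), and let $\alpha=h+g\circ\Phi$. Since $u$ is real, Plancherel's theorem gives $\sum_l\|u_l\|^2\ge c$.

*Each unit serves few directions.* Let $f=\sum_jc_jf_j\in\mathcal F(\beta,K)$, where $f_j$ has direction $\omega_j$. The function $f_j$ is constant along the component of $\xi$ orthogonal to $\omega_j$. Integrating by parts $m$ times along this component gives

$$|\widehat{\chi f_j}(\xi)|\le\inf_{m\ge0}\frac{C^{m+1}(m!)^2}{\operatorname{dist}(\xi,\mathbb R\omega_j)^m}\le C\exp\big(-c\operatorname{dist}(\xi,\mathbb R\omega_j)^{1/2}\big).\tag{3.14}$$

Call $j$ *active* for $l$ if the line $\mathbb R\omega_j$ comes within $C_1\mathcal L^2$ of $\Omega_l$, and let $K_l$ be the number of such $j$. Each $j$ is active for at most $C\mathcal L^{2d-2}$ indices $l$. Hence

$$\sum_lK_l\le CK\mathcal L^{2d-2}.\tag{3.15}$$

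Choose $\tilde f_j\in\mathcal D$ with $\|f_j-\tilde f_j\|_2\le\delta$, and put $v_l=\sum_{j\text{ active for }l}c_jP_l\tilde f_j$. For $C_1$ large, Minkowski's inequality, Plancherel's theorem, and (3.14) give

$$\Big(\sum_l\|P_lf-v_l\|^2\Big)^{1/2}\le C\beta\delta+C\beta N^{d/2}e^{-c\sqrt{C_1}\,\mathcal L}\le CN^{-p-1}.\tag{3.16}$$

*Summation.* The vector $v_l$ lies in the span of $K_l$ elements of $P_l\mathcal D$. By (3.13) and (3.15),

$$\sum_l\|\varepsilon_Nu_l-v_l\|^2\ge\varepsilon_N^2\sum_l\big(\|u_l\|^2-CK_l\mathcal LN^{-D}\big)\ge\varepsilon_N^2\big(c-CK\mathcal L^{2d-1}N^{-D}\big).$$

For $K$ as in (3.2), with a small enough constant, this is at least $c\varepsilon_N^2/2$. Since $h$ is smooth, $\sum_l\|P_lh\|^2=O(N^{-\infty})$. With (3.16) we obtain

$$(2\pi)^{d/2}\|\alpha-f\|_2\ge\Big(\sum_l\|P_l(\alpha-f)\|^2\Big)^{1/2}\ge c\varepsilon_N-CN^{-p-1}.$$

This proves (3.2) for large $N$. □

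## 4 Complexity regularized neural net estimator

Fix $M\ge\|h\|_\infty+L+1$ and sequences with

$$n^d\le\beta_n\le\exp(n^{o(1)}),\qquad\gamma_n/\log\beta_n\to\infty.\tag{4.1}$$

For example, take $\beta_n=n^d$ and $\gamma_n=\log^2n$. With the nets (1.5) put

$$\mathcal F_{n,K}=\{f\in\mathcal F(\beta_n,K):\|f\|_\infty\le M\},\qquad1\le K\le n .$$

Let $(K_n^*,\alpha_n^*)$ be a measurable choice which maximizes, up to an additive error of at most $1$,

$$L_n(\alpha)-\gamma_nK\qquad\text{over }1\le K\le n,\ \alpha\in\mathcal F_{n,K}.\tag{4.2}$$

Apart from the bound $M$, the estimator uses no knowledge of $p,r,h$ or $\Phi$.

**Theorem 4.1 (exact rate of the adaptive estimator)**
*Assume (4.1).*

*(a) Let $\sigma$ be a smooth sigmoid, or let $h=0$ and $\sigma:\mathbb R\to[0,1]$ be any nondecreasing function. Then*

$$\sup_{\alpha_0\in\mathcal H}E\|\alpha_n^*-\alpha_0\|_2^2\ge n^{-\frac{2p}{2p+D}-o(1)}.$$

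*(b) If $\sigma$ is a smooth sigmoid, $\Phi$ is regular, and $\gamma_n=n^{o(1)}$, then (1.6) holds.*

**Proof:** We need the usual oracle inequality in a form which also controls $K_n^*$. For large $n$ and $\|\alpha_0\|_\infty\le M$ it reads

$$E\big[n\|\alpha_n^*-\alpha_0\|_2^2+\gamma_nK_n^*\big]\le C\inf_{K\le n}\ \inf_{f\in\mathcal F_{n,K}}\big[n\|f-\alpha_0\|_2^2+\gamma_nK\big].\tag{4.3}$$

Let $\ell_\alpha$ be one summand of (1.1). Let $w_0(t,x)$ be the density of $X$ multiplied by $P(Y\ge t\mid X=x)$. By our assumptions $c\le w_0\le C$. For bounded $\varphi$ we have

$$E[\Delta\varphi(Y,X)]=\int\varphi e^{\alpha_0}w_0,\qquad E\int_0^Y\varphi(t,X)\,dt=\int\varphi w_0 .$$

Hence, for $\|\alpha\|_\infty\le M$,

$$E(\ell_{\alpha_0}-\ell_\alpha)=\int\big(e^{\alpha-\alpha_0}-1-(\alpha-\alpha_0)\big)e^{\alpha_0}w_0\asymp\|\alpha-\alpha_0\|_2^2,\tag{4.4}$$

and $E(\ell_\alpha-\ell_{\alpha_0})^2\le C\|\alpha-\alpha_0\|_2^2$.

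Apply Lemma 3.1 with $m$ a large multiple of $n\beta_n$, and place the coefficients in intervals of length $c/n^2$. This covers $\mathcal F_{n,K}$ by $\exp(CK\log\beta_n)$ brackets $[f_-,f_+]$ with values in $[-M,M]$ and $L^1$-width at most $1/n$. For such a bracket put

$$W=\ell_{f_+}-\ell_{\alpha_0}+\int_0^Y(e^{f_+}-e^{f_-})(t,X)\,dt .$$

Then $\ell_\alpha-\ell_{\alpha_0}\le W$ for every $\alpha$ in the bracket, and $|W|\le C$. Moreover

$$EW\le-c\|f_+-\alpha_0\|_2^2+C/n,\qquad EW^2\le C\|f_+-\alpha_0\|_2^2+C/n .$$

For a small fixed $s>0$ it follows that

$$Ee^{sW}\le1+sEW+s^2EW^2\le\exp\big(-c\|f_+-\alpha_0\|_2^2+C/n\big).$$

Within the bracket, $\|\alpha-\alpha_0\|_2^2\le2\|f_+-\alpha_0\|_2^2+C/n$. We use independence, sum over all brackets and all $K$, and apply Jensen's inequality. For a suitable $C_2$ this gives

$$E\Big[s\big(L_n(\alpha_n^*)-L_n(\alpha_0)\big)+cn\|\alpha_n^*-\alpha_0\|_2^2-C_2K_n^*\log\beta_n\Big]\le C.$$

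By (4.2), $L_n(\alpha_n^*)\ge L_n(f)+\gamma_n(K_n^*-K)-1$ for each $f\in\mathcal F_{n,K}$. For large $n$ we have $s\gamma_n\ge2C_2\log\beta_n$. Now (4.3) follows from (4.4).

For (a), fix $0<\varepsilon<p$ and let $N=\lceil n^{(1+\varepsilon)/(2p+D)}\rceil$. Let $\alpha_0=h+g\circ\Phi$ be given by Theorem 3.2 with $\beta=\beta_n$. Choose a net $f$ with at most $CN^{1/2}$ units and $\|f-h\|_\infty\le CN^{-p}$. It is given by Theorem 2.1(a), or it is $0$ if $h=0$. For large $n$ it belongs to the sieve, since $CN^d\le n^d$. As $\|g\|_\infty\le CN^{-p}$, inequality (4.3) gives

$$EK_n^*\le C(nN^{-2p}+N^{1/2})\le C(n^{-\varepsilon}N^D+N^{1/2}).$$

Since $\log(\beta_nN)=n^{o(1)}$, Markov's inequality shows that $K_n^*$ satisfies the condition in (3.2) with probability tending to one. Therefore

$$E\|\alpha_n^*-\alpha_0\|_2^2\ge cN^{-2p}/\log N .$$

As $\varepsilon$ is arbitrary, (a) follows.

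For (b), insert into (4.3) the net of Theorem 2.1(b) with $N=n^{1/(2p+D)}$ and $\varepsilon<p$. It belongs to the sieve for large $n$. The risk is then at most $C(N^{-2p}+\gamma_nN^{D+\varepsilon}/n)$. Together with (a) this proves (1.6). □

Suppose that $T=e^{-m(X)}T_0$, where $m$ is smooth and $T_0$ is independent of $X$ with log-hazard $g$. This is the model (1.2) with $r=1$, $h=m$, and $\Phi(t,x)=te^{m(x)}$.

**Corollary 4.2 (accelerated failure time models)**
*For a smooth sigmoid, under (4.1) and with $\gamma_n=n^{o(1)}$, the maximal MISE of $\alpha_n^*$ over $\|g\|_{C^p}\le L$ is as follows.*

| Covariate effect | Maximal MISE |
|---|---|
| $e^{-m}$ is affine | $n^{-2p/(2p+1)+o(1)}$ |
| $m(x)=\vartheta\cdot x$ with $\vartheta\ne0$ | $n^{-2p/(2p+2)+o(1)}$ |
| the Hessian of $e^{-m}$ is invertible somewhere in $[0,1]^k$ | $n^{-2p/(2p+k+1)+o(1)}$ |

**Proof:** The level sets are the graphs $t=se^{-m(x)}$. By (1.4), $D-1$ is the maximal rank of the Hessian of $e^{-m}$, which is $0$, $1$, and $k$ in the three cases. In the first case $\Gamma$ has constant rank. In the second, $\Phi$ depends only on $t$ and $\vartheta\cdot x$. In the third, $D=d$. So $\Phi$ is regular in each case. □

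The third case already occurs for $m(x)=x_1^2+\dots+x_k^2$. These losses are caused by the architecture, as the next result shows. It is the counterpart in our setting of the upper bounds for deep nets cited in section 1.

Let $\alpha_n^{**}$ be defined as in (4.2), with $\mathcal F_{n,K}$ replaced by the functions $f_0(f_1,\dots,f_d)$ that are bounded by $M$ on $\mathcal Z$. Here each $f_i$ is a net with $K$ units whose parameters are all bounded by $\beta_n$. These functions are nets with two hidden layers.

**Proposition 4.3 (two hidden layers)**
*Let $\sigma$ be a smooth sigmoid, assume (4.1), and let $\gamma_n=n^{o(1)}$. Then for every model (1.2), regular or not,*

$$\sup_{\alpha_0\in\mathcal H}E\|\alpha_n^{**}-\alpha_0\|_2^2\le n^{-\frac{2p}{2p+r}+o(1)}.$$

**Proof:** The new sieve has $CK$ parameters. Its elements are Lipschitz functions of these parameters in the supremum norm, with constant at most $(K\beta_n)^C$. So the bracketing bound used above, and with it (4.3), remains valid.

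After an affine change of scale, $(\Phi,h)$ maps $\mathcal Z$ into $[1/4,3/4]^{r+1}$. By Theorem 2.1(a), its components are approximated within $CN^{-\max(p,1)}$ by nets $f_1,\dots,f_{r+1}$ with $CN^\varepsilon$ units. Set any remaining inner nets equal to $0$.

The outer function is a $C^p$ function of the first $r$ coordinates plus an affine function. A coordinate projection is a regular index with $D=r$. So Theorem 2.1(b) provides $f_0$ with $CN^{r+\varepsilon}$ units and error $CN^{-p}$. The outer function is Hölder continuous of order $\min(p,1)$, so the composition also has error at most $CN^{-p}$. Take $N=n^{1/(2p+r)}$ in (4.3). □

## 5 Further neural nets and unrestricted weights

Some bound on the coefficients is necessary in Theorem 3.2. Maiorov and Pinkus (1999) constructed an analytic, strictly increasing sigmoid for which $O(K)$ unrestricted units approximate any sum of $K$ continuous ridge functions arbitrarily well. Polynomials of degree $N$ are sums of $O(N^{d-1})$ ridge functions, so this activation attains the order $K^{-p/(d-1)}$ on $\mathcal H$.

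We show that at most one dimension can be gained in this way. We also show that the lower bound with $D$ itself holds for unrestricted threshold and piecewise polynomial nets, the other activations considered in DR.

**Theorem 5.1 (unrestricted weights)**
*In each of the following cases and for all large $N$, there is $\alpha\in\mathcal H$ such that $\|\alpha-f\|_2\ge cN^{-p}/\sqrt{\log N}$ for all $f$ of the stated form.*

*(a) $f$ is a sum of $K\le cN^{D_0}/\log^{d+1}N$ arbitrary ridge functions in $L^2(\mathcal Z)$.*

*(b) $f$ is a net with arbitrary weights and $K\le cN^D/\log^{d+2}N$ units, whose activation is a fixed piecewise polynomial function with finitely many pieces.*

**Proof:** (a) Take $G,u$ as in Lemma 3.4 and $g$ as in (3.11). For use in (b) we prove the bound for the target $w\,(h+g\circ\Phi)$, where $w$ is any fixed smooth positive function. Let $\omega_1,\dots,\omega_K$ be the directions of $f$. We construct a test function close to $u$ which is orthogonal to $f$.

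Fix $\rho_0>0$ smaller than the distance from $\operatorname{supp}\chi$ to $\partial\mathcal Z$. Put $J=\lceil\log_2N\rceil$ and $m=\lfloor\rho_0N/(8J)\rfloor$. Equip the real homogeneous polynomials of degree $m$ with the inner product of the uniform distribution on $S^{d-1}$. This space has dimension $d_m\asymp m^{d-1}$. By rotation invariance, the squares of an orthonormal basis sum to $d_m$ on the sphere.

Let $(Q_i)$ be an orthonormal basis of the subspace vanishing at $\omega_1,\dots,\omega_K$, and put $S=d_m^{-1}\sum_iQ_i^2$. On the sphere $0\le S\le1$, and the mean of $1-S$ is at most $K/d_m$. With $\operatorname{sinc}s=(\sin s)/s$ define

$$B(\tau)=\Big(1-\operatorname{sinc}^{2J}\frac{\rho_0\tau}{2mJ}\Big)^m,\qquad\hat\psi(\xi)=S(\xi)\,\frac{B(|\xi|)}{|\xi|^{2m}}\,\hat u(\xi).$$

The function $B$ is even and entire, vanishes to order $2m$ at $0$, and satisfies $|B(\tau)|\le2^me^{\rho_0|\operatorname{Im}\tau|}$. For complex $\xi$ we have $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$. By the Paley–Wiener–Schwartz theorem, the factor multiplying $\hat u$ is the Fourier transform of a distribution supported in the ball of radius $\rho_0$.

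Hence $\psi$ is real, smooth, and supported in a fixed compact subset of the interior of $\mathcal Z$. Its Fourier transform vanishes on each line $\mathbb R\omega_j$. Thus $R\psi(\omega_j,\cdot)=0$, and $\int\psi f=0$ by Fubini's theorem.

On the real line $0\le B\le1$, so $|\hat\psi|\le|\hat u|$. For $\tau\ge N/2$ we have $1-B(\tau)\le m4^{-J}\le1/N$. By (3.9) and (3.10),

$$\|\psi-u\|_2^2\le CN^{d-1-D_0}\frac{K}{d_m}\log N+C\frac{\log N}N\le C\frac{K\log^dN}{N^{D_0}}+C\frac{\log N}N .$$

For $K$ as in (a), with a small enough constant, and for large $N$ it follows that

$$\int\psi\,w\,(G\circ\Phi)\ge(\min w)\|u\|_2^2-C\sqrt{\log N}\,\|\psi-u\|_2\ge c\|u\|_2^2 .$$

Also $\int\psi wh=O(N^{-\infty})$. Indeed, $wh$ agrees with a fixed $C_c^\infty$ function on the support of $\psi$, and $\hat\psi$ is negligible outside $\pm\Omega$ by (3.10). Since $\|\psi\|_2\le\|u\|_2$ and $\|u\|_2\ge c$, testing against $\psi$ gives $\|w(h+g\circ\Phi)-f\|_2\ge c\varepsilon_N$.

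(b) Let the pieces have degree at most $q$. Each unit is almost everywhere a combination of boundedly many functions $(a\cdot z+b)_+^j$ with $a\ne0$ and $0\le j\le q$. Each of these is an $L^2$-limit of divided differences, in $b$, of functions with exponent $q$. At the cost of a constant factor in $K$ we may therefore assume $f=\sum_jc_j(a_j\cdot z+b_j)_+^q$.

On the open set $\tilde{\mathcal Z}=\{(z,s):1<s<2,\ z/s\in(0,1)^d\}$ the function

$$s^qf(z/s)=\sum_jc_j(a_j\cdot z+b_js)_+^q$$

is a sum of $K$ ridge functions of $d+1$ variables. The index $\tilde\Phi(z,s)=\Phi(z/s)$ has normal directions $(\omega,-b)/\sqrt{1+b^2}$, where $(\omega,b)=\Gamma(z/s,\eta)$. So the number $D_0$ of $\tilde\Phi$ equals the number $D$ of $\Phi$.

The proof of (a) uses only a neighbourhood of one point. It therefore applies on $\tilde{\mathcal Z}$, in dimension $d+1$, with $w=s^q$ and offset $h(z/s)$. The norm of $s^q(\alpha-f)(z/s)$ in $L^2(\tilde{\mathcal Z})$ is a constant multiple of $\|\alpha-f\|_2$, which proves (b). □

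For the standard sigmoid with completely unrestricted coefficients, a regular index, and $D_0\ge1$, Theorems 2.1 and 5.1 place the approximation exponent between $p/D$ and $p/D_0$. This determines it when $D_0=D$. The case $D_0=D-1$ remains open.

Our sieves impose the bound $\|f\|_\infty\le M$ as a constraint, whereas DR obtain boundedness by truncating the net. The lower bounds are not claimed for truncated nets. Theorems 3.2 and 5.1 apply to every method of fitting a net of the stated size, but Theorem 4.1 concerns the penalty (4.2) and does not cover much wider nets regularized in other ways.
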